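\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,times,amsmath,amssymb,amsthm}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{lemma}[thm]{LEMMA}
\theoremstyle{definition}
\newtheorem{definition}[thm]{DEFINITION}
\theoremstyle{remark}
\newtheorem{remark}[thm]{REMARK}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{Infinite horizon stopping problems with discount rates of arbitrary sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of stopping a Feller-Markov process so as to maximise discounted running and final rewards, when the state-dependent interest rate may take either sign. If rates are so negative that discounted transition probabilities grow exponentially, contraction and ergodic arguments break down, and yet the value may be finite. We determine exactly when it is. For an irreducible process and bounded continuous data in this regime, the value is finite almost everywhere if no recurrent quasi-stationary law of a stopping intensity earns a positive mean reward, and it is infinite everywhere otherwise. Neither ergodicity nor a Lyapunov condition is needed. For non-degenerate diffusions with locally Lipschitz coefficients in dimension at least two, and continuous data of any growth, it is enough to test the relatively compact domains whose principal Dirichlet eigenvalue is zero, provided there is one. This reduction is false in dimension one. Finally, for bounded continuous data, without irreducibility but under a return condition which always holds on compact spaces, we find a second threshold which separates continuity of the value function from its local unboundedness. The two thresholds can differ even for a uniformly ergodic process.
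\end{abstract}

\section{Introduction}

The decision when to sell a business or to close a mine is commonly modelled by the stopping problem
\begin{equation}\label{eq:problem}
w(x)=\sup_\tau\limsup_{T\to\infty}J(x,\tau\wedge T),\qquad
J(x,\tau)=\E^x\Big\{\int_0^\tau e^{-\alpha_s}f(X_s)ds+e^{-\alpha_\tau}g(X_\tau)\Big\},
\end{equation}
where $(X_t)$ is a Markov process, $r$ is an interest rate and $\alpha_t=\int_0^tr(X_s)ds$. Classical theory requires $\inf r>0$. Prompted by the fall of interest rates towards zero, Palczewski and Stettner \cite{PS14} allowed any $r\ge0$ and let ergodicity take over from discounting. If $(X_t)$ is ergodic with invariant law $\mu$ and $r\equiv0$, the value is infinite when $\mu(f)>0$. It is finite and continuous when $\mu(f)<0$ and the convergence to $\mu$ is fast enough, see also \cite{PS16}. Rates in the euro area and in Japan later spent years below zero. This raises the question of what replaces the number $\mu(f)$ when $r$ has no sign.

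Several parts of the literature come close to this question. Dynamic programming with state-dependent discounting permits negative rates as long as the discount operator has spectral radius less than one \cite{SZ,PSY}. American options with a constant negative rate have been studied in one-dimensional Brownian and L\'evy models \cite{BDS,DPT}. Risk sensitive stopping \cite{JPS} corresponds to $r<0$, $f=0$ and $g<0$, so finiteness is automatic there. For the control of drift beyond the spectral barrier, Bertucci, Lasry and Lions \cite{BLL} obtain well-posedness under a lower bound on the running cost. An obstacle problem without a maximum principle also underlies partial balayage for the Helmholtz equation \cite{KLSS,GS}. Gardiner and Sj\"odin \cite{GS} give sufficient conditions for its solvability and an exact condition for a point mass, and they bound the principal eigenvalue of the non-coincidence set. On a finite state space the problem is a linear programme \cite{DR}, and finiteness can be read off from the Farkas lemma. We know of no necessary and sufficient condition for general Markov processes, or even for planar Brownian motion with a constant negative rate.

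We provide such conditions. Let $(X_t)$ be a right-continuous, conservative, time homogeneous Markov process on a locally compact separable metric space $E$, with semigroup $P_t$. Except in Section \ref{sec:domains}, the standing assumptions are:
\begin{description}
\item[(A1)] (Weak Feller property) $P_t\,\mathcal C_0\subseteq\mathcal C_0$, where $\mathcal C_0$ consists of the continuous functions vanishing at infinity.
\item[(A2)] The functions $f,g,r:E\to\R$ are continuous and bounded.
\end{description}
We write $\A$ for the generator, $D_\A$ for its domain and $\|\cdot\|$ for the supremum norm. Put
\[
w_T(x)=\sup_{\tau\le T}J(x,\tau),\qquad
\ell(x,\tau)=\E^x\Big\{\int_0^\tau e^{-\alpha_s}ds\Big\},\qquad
\tau^*=\inf\{t\ge0:\ g(X_t)\ge w(X_t)\}.
\]
A superscript $\lambda$, as in $w^\lambda$, means that a fee $\lambda\in\R$ is paid per unit of time, i.e., $f$ is replaced by $f-\lambda$.

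A bounded Borel function $\kappa\ge0$ describes the rule of stopping with intensity $\kappa(X_t)$. Its discounted semigroup is
\[
Q^\kappa_t\phi(x)=\E^x\big\{e^{-\alpha_t-\int_0^t\kappa(X_s)ds}\phi(X_t)\big\},\qquad Q_t:=Q_t^0 .
\]
A pair $(\kappa,m)$, with $m$ a probability measure, is \emph{balanced} if $mQ^\kappa_t=m$ for all $t$. Thus $m$ is a quasi-stationary law for which stopping removes mass exactly as fast as negative interest creates it. A balanced pair is \emph{recurrent} if $\int_0^\infty Q_t^\kappa(x,B)dt=\infty$ for all $x\in E$ whenever $m(B)>0$. The substitute for $\mu(f)$ is
\begin{equation}\label{eq:Lambda}
\Lambda=\sup\big\{m(f+\kappa g):\ (\kappa,m)\text{ is balanced and recurrent}\big\},\qquad \sup\emptyset=-\infty .
\end{equation}
For an ergodic process and $r\equiv0$ it equals $\mu(f)$. Our first result concerns the following regime:
\begin{description}
\item[(B1)] (Irreducibility) There is a probability measure $\varphi$ such that $\int_0^\infty P_t(x,B)dt>0$ for all $x\in E$ whenever $\varphi(B)>0$. We put $\psi=\int_0^\infty e^{-t}\varphi P_t\,dt$.
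\item[(B2)] (Supercriticality) $\rho>0$, where $\rho$ is the supremum of those $a$ for which $\int_0^\infty e^{-at}Q_t(x,B)dt=\infty$ for all $x\in E$ and all $B$ with $\psi(B)>0$.
\end{description}
The number $\rho$ is the continuous time form of the convergence parameter of an irreducible kernel \cite{Num}. Under the ergodicity assumption of \cite{PS14}, (B1) always holds and $\mu(r)<0$ is enough for (B2), see Remark \ref{rem:B2}.

\begin{thm}\label{thm:finite}
Assume (A1)--(A2) and (B1)--(B2).
\begin{itemize}
\item[i)] If $\Lambda\le0$, then $w<\infty$ $\psi$-a.e.\ and the stopping set $\{w=g\}$ is not empty. If $\Lambda<0$, then $\tau^*$ is optimal for $\psi$-a.e.\ $x$.
\item[ii)] If $\Lambda>0$, then $w\equiv\infty$ and $\liminf_{T\to\infty}T^{-1}\log w_T(x)\ge\rho$ for every $x$.
\end{itemize}
Moreover, $\Lambda$ is finite and, with $\tau$ ranging over bounded stopping times such that $\ell(x,\tau)>0$,
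\begin{equation}\label{eq:minimax}
\Lambda=\min_{x\in E}\ \sup_\tau\frac{J(x,\tau)-g(x)}{\ell(x,\tau)} .
\end{equation}
\end{thm}

The process may be transient, and the borderline case $\Lambda=0$ is included. The supremum in \eqref{eq:minimax} is a form of the Gittins index, cf.\ \cite{Whi}.

For multidimensional diffusions, exit times can replace intensities and the data may be unbounded. Assume:
\begin{description}
\item[(D)] $E\subseteq\R^d$ is open and connected, and $dX_t=b(X_t)dt+\sigma(X_t)dW_t$ up to the exit from $E$. The coefficients are locally Lipschitz, $\sigma\sigma^T$ is positive definite at each point, and $f,g,r$ are continuous on $E$.
\end{description}
Under (D) we define $w(x)$ as the supremum of $J(x,\tau)$ over bounded stopping times which do not exceed the exit time from some compact subset of $E$. This agrees with \eqref{eq:problem} for a conservative process and bounded data. A connected open set $D$ with compact closure in $E$ is \emph{critical} if the principal Dirichlet eigenvalue of $-\A+r$ in $D$ is zero. It carries a unique quasi-stationary law $m_D$, with an exit flux $\nu_D$ on $\partial D$. Precise definitions are in Section \ref{sec:domains}. For Brownian motion in a smooth domain, $m_D=\phi\,dx$ and $\nu_D=\frac12|\nabla\phi|\,dS$, where $\phi$ is the principal eigenfunction with integral one.

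\begin{thm}\label{thm:domains}
Assume (D) with $d\ge2$, and suppose that a critical domain exists. If
\begin{equation}\label{eq:test}
G(D):=m_D(f)+\nu_D(g)\le0\qquad\text{for every critical domain }D,
\end{equation}
then $w$ is finite and continuous, and $\{w=g\}$ meets the closure of every critical domain. Otherwise $w\equiv\infty$.
\end{thm}

For general Feller processes, continuity is governed by a second constant $\bar\Lambda$, defined in \eqref{eq:barLambda}. If $E$ is compact, $\bar\Lambda$ is the supremum in \eqref{eq:Lambda} over \emph{all} balanced pairs. Here (B1)--(B2) are not needed. We use instead a return condition, which is automatic if $E$ is compact:
\begin{description}
\item[(C)] There is a compact set $K$ such that, with $\sigma_K=\inf\{t\ge1:X_t\in K\}$, every compact set $L$ satisfies
\[
\ve_L(S):=\sup_{x\in L}\E^x\Big\{\int_{S\wedge\sigma_K}^{\sigma_K}e^{-\alpha_t}dt\Big\}\to0\qquad\text{as }S\to\infty .
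\]
\end{description}

\begin{thm}\label{thm:cont}
Assume (A1)--(A2).
\begin{itemize}
\item[i)] If (C) holds and $\bar\Lambda<0$, then $w$ is finite and continuous, $w_T\to w$ uniformly on compact sets, and $\tau^*$ is optimal for every $x$.
\item[ii)] If $\bar\Lambda>0$, then $w$ is not locally bounded.
\end{itemize}
\end{thm}

We do not treat the case $\bar\Lambda=0$. For $r\ge0$ and an integrable speed of convergence to $\mu$, Theorem \ref{thm:cont} yields the dichotomy of discounting of \cite[Section 5]{PS14} with no large deviations bound, see Subsection \ref{subsec:nonneg}.

Several of our tools are borrowed. Occupation measures of stopping times come from the linear programming approach \cite{CS}, and the link between stopping problems and the Chacon--Ornstein theorem from the filling scheme \cite{Nev}. Lemma \ref{lem:optimal} adapts arguments of \cite[Section 2.1]{PS14}. That domains might imitate intensities when $d\ge2$ is suggested by the theory of perforated domains \cite{DM}, although we do not use it. The main step in Theorem \ref{thm:finite} is that a supercritical process can feed any finite horizon strategy forever at a bounded cost, which turns that strategy into a stationary one. The main step in Theorem \ref{thm:domains} is an interpolation between continuation regions along a space-filling curve.

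Section \ref{sec:signed} contains the general tools. Theorems \ref{thm:finite}, \ref{thm:domains} and \ref{thm:cont} are proved in Sections \ref{sec:finite}, \ref{sec:domains} and \ref{sec:cont}. In Section \ref{sec:examples} we compute some thresholds. We also show there that $\tau^*$ need not be optimal when $\Lambda=0$, that Theorem \ref{thm:domains} fails for $d=1$, and that $\Lambda<\bar\Lambda$ is possible.

\section{Functional with a signed discount rate}\label{sec:signed}

We use the standard version of $(X_t)$, which is c\`adl\`ag, strong Markov and quasi left-continuous. The map $x\mapsto\Prob^x$ is weakly continuous on the Skorokhod space \cite[Theorem 19.25]{Kal}. The operators $Q_t$ form a strongly continuous semigroup on $\mathcal C_0$ with generator $\A-r$. The exit time from an open set $U$ is denoted by $\theta_U$. We shall often use the bound
\begin{equation}\label{eq:disc}
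e^{-\alpha_t}\le e^{-\alpha_s}+\|r\|\int_s^te^{-\alpha_u}du,\qquad s\le t .
\end{equation}

\subsection{Optimal stopping times}

\begin{lemma}\label{lem:horizon}
The function $(T,x)\mapsto w_T(x)$ is continuous. The process
\[
Z_t=\int_0^te^{-\alpha_s}f(X_s)ds+e^{-\alpha_t}w_{T-t}(X_t),\qquad t\le T,
\]
is a right-continuous supermartingale. The time $\tau_T=\inf\{t\le T:g(X_t)\ge w_{T-t}(X_t)\}$ is optimal for $w_T$, and $Z$ is a martingale up to $\tau_T$.
\end{lemma}

\begin{proof}
For $r\equiv0$ this is \cite[Lemma 3.1 and Theorem 3.4]{PS16}. The martingale property follows from $\E^xZ_{\tau_T}=Z_0$. In general, apply that result to the weakly Feller process $(X_t,a+\alpha_t)$ on $E\times\R$, with rewards $e^{-a}f(x)$ and $e^{-a}g(x)$ truncated for large $|a|$. The truncation is harmless because $|\alpha_t|\le t\|r\|$.
\end{proof}

Hence $w=\sup_Tw_T\ge g$ is lower semicontinuous, and
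\begin{equation}\label{eq:dpp}
w_{T+t}\ge\int_0^tQ_sf\,ds+Q_tw_T .
\end{equation}
Put $w_\infty=w$ and $u_T=w_T+\|g\|\ge0$. With $C_S=(S\|f\|+\|g\|)e^{S\|r\|}$ we obtain
\begin{equation}\label{eq:dppu}
Q_tu_T\le u_{T+S}+C_S,\qquad 0\le t\le S,\quad 0\le T\le\infty .
\end{equation}
If $\ell(x,\tau)<\infty$, then $\sup_{t\le\tau}e^{-\alpha_t}$ is integrable by \eqref{eq:disc}. On $\{\tau=\infty\}$ the function $e^{-\alpha_t}$ and its derivative are integrable, so $e^{-\alpha_t}\to0$. For such $\tau$ we define $J(x,\tau)$ with the final reward $0$ on $\{\tau=\infty\}$.

\begin{lemma}\label{lem:optimal}
If $w^{-\ve}(x)<\infty$ for some $\ve>0$, then $\ve\,\ell(x,\tau^*)\le w^{-\ve}(x)-g(x)$ and
\[
w(x)=J(x,\tau^*)=\lim_{T\to\infty}J(x,\tau^*\wedge T).
\]
\end{lemma}

\begin{proof}
Since $w_T$ increases with $T$, the times $\tau_n$ increase to some $\tau_\infty\le\tau^*$. On $\{\tau_\infty<\infty\}$ we have $g(X_{\tau_n})\ge w_S(X_{\tau_n})$ for each $S$ and all large $n$. Quasi left-continuity gives $g(X_{\tau_\infty})\ge w_S(X_{\tau_\infty})$ for all $S$, so $\tau_\infty=\tau^*$. Next,
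\[
\ve\,\ell(x,\tau_n)=J^{-\ve}(x,\tau_n)-w_n(x)\le w^{-\ve}(x)-g(x),
\]
and monotone convergence proves the bound. By dominated convergence, both $w_n(x)=J(x,\tau_n)$ and $J(x,\tau^*\wedge T)$ tend to $J(x,\tau^*)$.
\end{proof}

\subsection{Self-sustaining measures}

Balanced pairs are easier to construct inside a larger class, which is described by linear inequalities.

\begin{definition}
A finite measure $m$ is \emph{self-sustaining} if $mQ_t\ge m$ for all $t\ge0$. It is \emph{accessible} if for every $x\in E$ there are $C,S<\infty$ with $m\le C\int_0^SQ_t(x,\cdot)dt$.
\end{definition}

If $m$ is self-sustaining, the measures $(mQ_t-m)/t$ are non-negative and have bounded mass as $t\to0$. Any vague limit point $\nu$ satisfies
\begin{equation}\label{eq:outflow}
m(\A\phi-r\phi)=\nu(\phi),\qquad\phi\in D_\A,
\end{equation}
and this determines $\nu$. Conversely, let finite non-negative measures $m,\nu$ satisfy \eqref{eq:outflow}. Differentiation of $m(Q_t\phi)$ gives
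\begin{equation}\label{eq:mild}
mQ_t=m+\int_0^t\nu Q_s\,ds,
\end{equation}
so $m$ is self-sustaining. Comparing total masses in \eqref{eq:mild} as $t\to0$ we get $\nu(1)=-m(r)$. We call $\nu$ the \emph{outflow} of $m$, and
\[
G(m)=m(f)+\nu(g)
\]
its \emph{gain}.

For a finite measure $\pi$ and a bounded stopping time $\tau$, define
\[
M(\phi)=\E^\pi\Big\{\int_0^\tau e^{-\alpha_t}\phi(X_t)dt\Big\},\qquad N(\phi)=\E^\pi\big\{e^{-\alpha_\tau}\phi(X_\tau)\big\}.
\]
These are the \emph{occupation} and \emph{stopping measures} of $(\pi,\tau)$. They satisfy $N(1)=\pi(1)-M(r)$ and, by Dynkin's formula,
\begin{equation}\label{eq:dynkin}
M(\A\phi-r\phi)=N(\phi)-\pi(\phi),\qquad\phi\in D_\A .
\end{equation}

\begin{lemma}\label{lem:linear}
If $m$ is self-sustaining, then $m(w_T)\ge m(g)+T\,G(m)$.
\end{lemma}

\begin{proof}
By \eqref{eq:dpp}, \eqref{eq:mild} and $w_t\ge g$,
\[
m(w_{t+\delta})\ge m(w_t)+\int_0^\delta\big(m(Q_sf)+\nu(Q_sg)\big)ds .
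\]
The integral does not depend on $t$ and equals $\delta G(m)+o(\delta)$. Iterate with $\delta=T/n$ and let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:markov}
Let $m$ be a probability measure.
\begin{enumerate}
\item The pair $(\kappa,m)$ is balanced if and only if $m$ is self-sustaining with outflow $\kappa m$.
\item If $m$ is self-sustaining, there are balanced pairs $(\kappa_n,m_n)$ with $m_n(f+\kappa_ng)\to G(m)$. If $m$ is also accessible, they can be taken recurrent, so that $\Lambda\ge G(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By Duhamel's formula, $p_t=mQ_t^\kappa$ solves $p_t=mQ_t-\int_0^t(\kappa p_s)Q_{t-s}ds$. By Gronwall's lemma this equation has only one solution which is locally bounded in total variation. The constant $p_t\equiv m$ is a solution exactly when \eqref{eq:mild} holds with $\nu=\kappa m$.

2. For $n>\|r\|$ let $R_n=n\int_0^\infty e^{-nt}Q_t\,dt$ and $\tilde m=mR_n\ge m$. For $\phi\in D_\A$,
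\[
R_n(\A-r)\phi=n(R_n\phi-\phi)=(\A-r)R_n\phi .
\]
Hence $\tilde m$ is self-sustaining with outflow $n(\tilde m-m)=\nu R_n$. This outflow equals $\kappa_n\tilde m$, where $\kappa_n=n(1-dm/d\tilde m)\in[0,n]$. So $\kappa_n$ and $m_n=\tilde m/\tilde m(1)$ form a balanced pair, and
\[
m_n(f+\kappa_ng)=\frac{m(R_nf)+\nu(R_ng)}{m(R_n1)}\to G(m).
\]
Since $\kappa_n\le n$, we have $\int_0^\infty mQ^{\kappa_n}_tdt\ge\tilde m/n$. Applying $Q_T^{\kappa_n}$, which preserves $\tilde m$, gives $\int_T^\infty mQ_t^{\kappa_n}dt\ge\tilde m/n$ for every $T$. Therefore $\int_0^\infty mQ_t^{\kappa_n}(B)dt=\infty$ whenever $m_n(B)>0$. If $m$ is accessible and $x\in E$, then $m\le Ce^{nS}\int_0^SQ^{\kappa_n}_t(x,\cdot)dt$, and so $\int_0^\infty Q_t^{\kappa_n}(x,B)dt=\infty$ too.
\end{proof}

In particular $m(\kappa)=-m(r)$ for a balanced pair, and
\begin{equation}\label{eq:upper}
\Lambda\le\|f\|+\|r\|\,\|g\| .
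\end{equation}

\section{Finiteness of the value function}\label{sec:finite}

One half of the criterion needs only the standing assumptions.

\begin{lemma}\label{lem:explode}
If $\Lambda>0$, then $w\equiv\infty$.
\end{lemma}

\begin{proof}
Take a recurrent balanced pair with $m(f+\kappa g)>0$. The operator $\Pi=Q_1^\kappa$ is a positive contraction of $L^1(m)$. Put
\[
h=\int_0^1Q_t^\kappa(f+\kappa g)dt+\Pi g-g,\qquad p=\int_0^1Q^\kappa_t1\,dt>0 .
\]
Then $m(h)=m(f+\kappa g)>0$. Average the payoffs of the times $n\wedge\inf\{t:\int_0^t\kappa(X_s)ds\ge z\}$ with respect to $e^{-z}dz$. This gives
\[
w_n\ge\int_0^nQ_t^\kappa(f+\kappa g)dt+Q_n^\kappa g=g+\sum_{k<n}\Pi^kh .
\]
Recurrence yields $\sum_k\Pi^kp\equiv\infty$, so $\Pi$ is conservative. For such an operator the Chacon--Ornstein theorem, with the identification of the limit \cite[Sections 3.2--3.3]{Kre}, states that
\[
\frac{\sum_{k<n}\Pi^kh}{\sum_{k<n}\Pi^kp}\to\frac{m(h\,|\,\mathcal I)}{m(p\,|\,\mathcal I)}\qquad m\text{-a.e.},
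\]
where $\mathcal I$ is the $\sigma$-algebra of invariant sets. As $m(h)>0$, the limit is positive on a set of positive measure. Thus $B=\{w=\infty\}$ has $m(B)>0$. By recurrence, for every $x$ there is $t$ with $Q_t(x,B)>0$, and \eqref{eq:dppu} gives $w(x)=\infty$.
\end{proof}

For the rest of this section assume (B1)--(B2). The semigroup property shows that $\psi(B)>0$ if and only if $\int_0^\infty P_t(x,B)dt>0$ for all $x$. Together with \eqref{eq:dppu} this gives the implication
\begin{equation}\label{eq:solid}
w\not\equiv\infty\quad\Longrightarrow\quad w<\infty\ \ \psi\text{-a.e., and }m(w)<\infty\text{ for every accessible }m .
\end{equation}
Supercriticality enters through the next lemma, which provides a self-sustaining measure with a surplus.

\begin{lemma}\label{lem:seed}
Let $0<a<\rho$.
\begin{enumerate}
\item There is a non-zero accessible self-sustaining measure $m$ with outflow $\nu\ge am$. Consequently $mQ_t\ge e^{at}m$.
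\item There are an accessible measure $\pi$ and a relatively compact open set $U$ with $\int\ell(x,\theta_U)\pi(dx)=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Minorisation.} The Markov kernel $H=\int_0^1P_t\,dt$ is $\psi$-irreducible. By \cite[Theorem 5.2.2]{MT} there are $n\ge1$, a set $B_0$ with $\psi(B_0)>0$ and a non-zero measure $\eta$ such that $H^n(x,\cdot)\ge\eta$ for $x\in B_0$. Since $H^n\le\int_0^nP_t\,dt$, we can rescale $\eta$ so that
\[
\frac1n\int_0^nQ_t(x,\cdot)dt\ge\eta,\qquad x\in B_0 .
\]
The set $B_0$ is reached from every point, so $\eta$ is accessible.

As $a<\rho$, the function $t\mapsto e^{-at}\eta Q_t(B_0)$ is unbounded. Choose $t_0$ such that the bounded function $c(x)=e^{-a(t_0+n)}Q_{t_0}(x,B_0)$ satisfies $\eta(c)>2$. If $\xi$ is the uniform law on $[t_0,t_0+n]$, then
\[
\Gamma(x,\cdot):=\int e^{-at}Q_t(x,\cdot)\,\xi(dt)\ge c(x)\eta,\qquad x\in E .
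\]

\emph{Localisation.} Let $U_k$ be relatively compact open sets increasing to $E$. Then $\theta_{U_k}\to\infty$, so the kernels
\[
\Gamma_k(x,\cdot)=\int\E^x\big\{e^{-at-\alpha_t};\ X_t\in\cdot\,,\ t<\theta_{U_k}\big\}\xi(dt)
\]
converge to $\Gamma(x,\cdot)$ in total variation. Let $p_k(x,y)$ be the minimum of $c(x)$ and a jointly measurable density of the $\eta$-absolutely continuous part of $\Gamma_k(x,dy)$. Then $p_k(x,y)\to c(x)$ in $L^1(\eta\otimes\eta)$. Hence the sets
\[
B_k=\Big\{y\in U_k:\ \int p_k(x,y)\eta(dx)\ge2\Big\}
\]
satisfy $\eta(B_k^c)\to0$. Fix $k$ with $\eta(B_k)>0$ and $\|c\|\eta(B_k^c)\le1$. Let $U=U_k$ and let $\pi$ be the restriction of $\eta$ to $B_k$. For $y\in B_k$ we have $\int p_k(x,y)\pi(dx)\ge1$. Therefore
\begin{equation}\label{eq:regen}
\pi\Gamma_k\ge\pi .
\end{equation}

\emph{Conclusion.} Take the occupation and stopping measures of $(\pi,t\wedge\theta_U)$ for the discount rate $r+a$, and average them with respect to $\xi(dt)$. Call the results $m$ and $N$. Then $N\ge\pi\Gamma_k\ge\pi$, and \eqref{eq:dynkin} shows that \eqref{eq:outflow} holds with $\nu=am+N-\pi\ge am$. Formula \eqref{eq:mild} for the rate $r+a$ gives $mQ_t\ge e^{at}m$. We have $m\ne0$ because $\pi$ is carried by the open set $U$. Also $m\le\int_0^{t_0+n}\eta Q_t\,dt$, so $m$ is accessible.

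Finally, let $V=\ell(\cdot,\theta_U)$. The Markov property and \eqref{eq:regen} yield $\pi(V)\ge m(1)+\pi\Gamma_k(V)\ge m(1)+\pi(V)$. Hence $\pi(V)=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Fix $0<a<\rho$ and take $m,\nu,\pi,U$ from Lemma \ref{lem:seed}, with $m$ normalised to have mass one. By Lemma \ref{lem:markov} and \eqref{eq:upper}, $\Lambda$ is finite.

\emph{The criterion.} Suppose that $w\equiv\infty$. Since $\nu\ne0$, there is $T$ with $m(f)+\nu(w_T)>0$. Let $M,N$ be the occupation and stopping measures of $(\nu,\tau_T)$. Adding \eqref{eq:outflow} and \eqref{eq:dynkin}, we see that $m+M$ is self-sustaining with outflow $N$. Its gain is
\[
m(f)+M(f)+N(g)=m(f)+\nu(w_T)>0 .
\]
It is accessible, because $m+M\le m+\int_0^T\nu Q_t\,dt=mQ_T$. Lemma \ref{lem:markov} gives $\Lambda>0$. In view of Lemma \ref{lem:explode}, $w\equiv\infty$ if and only if $\Lambda>0$.

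\emph{Assertion i).} Let $\Lambda\le0$. By \eqref{eq:solid}, $w<\infty$ $\psi$-a.e.\ and $\pi(w)<\infty$. For $\lambda>0$ let $\tau^{*,\lambda}$ be the entrance time to $\{w^\lambda=g\}$. Lemma \ref{lem:optimal}, applied to $f-\lambda$ with $\ve=\lambda$, gives
\[
\lambda\int\ell(x,\tau^{*,\lambda})\pi(dx)\le\pi(w-g)<\infty .
\]
If $\{w^\lambda=g\}$ were disjoint from $\bar U$, we would have $\tau^{*,\lambda}\ge\theta_U$, contrary to Lemma \ref{lem:seed}. So the compact sets $\bar U\cap\{w^\lambda\le g\}$ are non-empty. They decrease as $\lambda\downarrow0$, and hence have a common point. As $w=\sup_{\lambda>0}w^\lambda$, we have $w=g$ at that point.

A fee $\lambda$ changes $\Lambda$ into $\Lambda-\lambda$. If $\Lambda<0$, then $w^{-\ve}<\infty$ $\psi$-a.e.\ for $\ve=-\Lambda$, and Lemma \ref{lem:optimal} proves the optimality of $\tau^*$.

\emph{Assertion ii).} Let $\Lambda>0$. By \eqref{eq:dppu} and $mQ_1\ge e^am$ we have $m(u_{k+1})\ge e^am(u_k)-C_1$. Since $m(u_k)\to\infty$, this sequence eventually exceeds $C_1/(e^a-1)$, and from then on $m(u_k)\ge\delta e^{ak}$ for some $\delta>0$. Given $x$, accessibility and \eqref{eq:dppu} yield $m(u_k)\le CS\big(u_{k+S}(x)+C_S\big)$. Thus $\liminf_TT^{-1}\log w_T(x)\ge a$, and $a<\rho$ was arbitrary.

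\emph{Formula \eqref{eq:minimax}.} The supremum there is at most $\lambda$ if and only if $w^\lambda(x)=g(x)$. By i) and ii), such a point $x$ exists if and only if $\lambda\ge\Lambda$.
\end{proof}

\begin{remark}\label{rem:B2}
Suppose, as in \cite{PS14}, that $P_t(x,\cdot)\to\mu$ in total variation for all $x$. Then (B1) holds with $\varphi=\psi=\mu$, and $\alpha_t/t\to\mu(r)$ in $\Prob^x$-probability. Hence $Q_t(x,B)\ge\frac12\mu(B)e^{-(\mu(r)+\ve)t}$ for large $t$, and $\rho\ge-\mu(r)$.

Assumption (B2) cannot be omitted from Theorem \ref{thm:finite}. For Brownian motion with $r\equiv0$ and $f\equiv1$ there is no balanced pair, while $w\equiv\infty$.
\end{remark}

\section{Critical domains}\label{sec:domains}

In this section we assume (D), and $\A$ denotes the differential operator of the diffusion. Let $\Oo_n$ be smooth domains with compact closures in $E$ which increase to $E$. While working in one of them, say $\Oo$, we change the coefficients and the data outside $\bar\Oo$ so that all are bounded, the coefficients are Lipschitz and $\A$ is uniformly elliptic on $\R^d$.

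Put $v_T(x)=v_T^{\Oo}(x)=\sup_{\tau\le T\wedge\theta_{\Oo}}J(x,\tau)$. The diffusion leaves $\bar\Oo$ immediately after hitting $\partial\Oo$, so $\theta_{\Oo}$ is an almost surely continuous functional of the path. Hence $(X_t,\alpha_t,\int_0^te^{-\alpha_s}f(X_s)ds)$, stopped at $\theta_{\Oo}$, is weakly Feller. Consequently Lemma \ref{lem:horizon} holds for $v_T$ on $\bar\Oo$, with $Z$ stopped at $\theta_{\Oo}$. Note that $v_T=g$ on $\partial\Oo$ and that $v_n^{\Oo_n}$ increases to $w$.

For an open set $D\subseteq\Oo$ let
\[
Q^D_t\phi(x)=\E^x\big\{e^{-\alpha_t}\phi(X_t);\ t<\theta_D\big\}.
\]
The operator $Q_1^D$ has a kernel which is bounded uniformly in $D$, and which is positive on $D\times D$ if $D$ is connected \cite{Aro}. So it is compact on $L^2(\Oo)$. Its spectral radius $\spr(D)$ increases with $D$, and $\spr(\emptyset)=0$. The principal Dirichlet eigenvalue of $-\A+r$ in $D$ is $-\log\spr(D)$. Thus a connected $D$ is critical if $\spr(D)=1$. No regularity of $\partial D$ is required.

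By Jentzsch's theorem \cite[Theorem V.6.6]{Sch}, the spectral radius of a compact operator with a positive kernel is a simple eigenvalue with a positive eigenfunction. For a critical $D$ there is therefore a unique probability measure $m_D$ with $m_DQ_1^D=m_D$. By uniqueness, $m_DQ_t^D=c(t)m_D$ for a measurable multiplicative function $c$ with $c(1)=1$, so $c\equiv1$. Define a measure on $\partial D$ by
\[
\nu_D(\phi)=\E^{m_D}\big\{e^{-\alpha_{\theta_D}}\phi(X_{\theta_D});\ \theta_D\le1\big\}.
\]
For every bounded Borel function $v$ on $\bar D$ we then have
\begin{equation}\label{eq:onestep}
\E^{m_D}\Big\{\int_0^{1\wedge\theta_D}e^{-\alpha_s}f(X_s)ds+e^{-\alpha_{1\wedge\theta_D}}v(X_{1\wedge\theta_D})\Big\}=m_D(f)+\nu_D(v)+m_D(v).
\end{equation}
Taking $v=1$ and $r$ in place of $f$ gives $\nu_D(1)=-m_D(r)$.

\begin{lemma}\label{lem:harnack}
In any dimension, either $w\equiv\infty$ or $w$ is finite and continuous.
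\end{lemma}

\begin{proof}
Fix $x_0$ and let $c$ bound $|r|$ near $x_0$. Let $B$ be a ball with centre $x_0$ and a small radius $\delta$, and write $\theta=\theta_B$. As $\delta\to0$ we have $\sup_B\E^x\theta\to0$, hence $\sup_B\E^xe^{c\theta}\to1$. We assume that this supremum is at most $2$. Put $H\phi(x)=\E^x\{e^{-\alpha_\theta}\phi(X_\theta)\}$. The numbers
\[
\ve_1=\sup_{x\in B}\E^x\Big\{\int_0^\theta e^{-\alpha_s}|f(X_s)|ds\Big\},\qquad\ve_2=\sup_B|Hg-g|
\]
tend to $0$ with $\delta$. We claim that
\begin{equation}\label{eq:sandwich}
Hw-\ve_1\le w\le Hw+\ve_1+2\ve_2\qquad\text{on }B .
\end{equation}
Let $\Oo\supset\bar B$. The supermartingale property gives
\[
w(x)\ge v_{T+t}(x)\ge\E^x\big\{e^{-\alpha_{t\wedge\theta}}v_T(X_{t\wedge\theta})\big\}-\ve_1 .
\]
Let $t\to\infty$, and then let $T$ and $\Oo$ increase. This proves the first inequality. The martingale property up to $\tau_T\wedge\theta$ gives
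\[
v_T(x)\le\ve_1+\E^x\big\{e^{-\alpha_{\tau_T}}g(X_{\tau_T});\ \tau_T<\theta\big\}+\E^x\big\{e^{-\alpha_\theta}w(X_\theta);\ \tau_T\ge\theta\big\}.
\]
Since $g\le Hg+\ve_2\le Hw+\ve_2$ on $B$, the strong Markov property yields the second inequality.

The function $Hw$ is the increasing limit of the solutions $Hv_n^{\Oo_n}$ of $\A h=rh$ in $B$. Apply Harnack's inequality \cite[Theorem 8.20]{GT} to their differences. It shows that $Hw$ is either identically infinite on $B$, or finite and continuous there. By \eqref{eq:sandwich}, the set $\{w<\infty\}$ is both open and closed. If it equals $E$, the oscillation of $w$ at $x_0$ is at most $2\ve_1+2\ve_2$ for every small $\delta$, so it is zero.
\end{proof}

The principal eigenvalue of a growing family of open sets can jump. The next lemma fills in such a jump. It is the only place where $d\ge2$ is used.

\begin{lemma}\label{lem:peano}
Let $d\ge2$ and let $U\subseteq U'\subseteq\Oo$ be open sets with $\spr(U)<1\le\spr(U')$. Then there is a critical domain $D\subseteq U'$ with $\partial D\cap U=\emptyset$.
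\end{lemma}

\begin{proof}
First, the diffusion does not hit a given point $y$ from any $x\ne y$. Indeed, after an affine change of variables $y=0$ and $\sigma\sigma^T(0)=I$. Near $0$ the Lipschitz property gives $\A\log(1/|x|)\le C/|x|$ and $\A|x|\ge1/(4|x|)$. So $\log(1/|x|)-4C|x|$ is superharmonic in a punctured neighbourhood of $0$, and it tends to infinity at $0$.

Let $\gamma$ be a continuous map of $[0,1]$ onto a cube containing $\Oo$, and define open sets
\[
D_p=U\cup\big(U'\setminus\gamma([p,1])\big),\qquad p\in[0,1].
\]
Then $D_0=U$. The set $D_1$ differs from $U'$ by at most one point, so $\spr(D_1)=\spr(U')$.

Fix $p$ and $x\ne\gamma(p)$. The compact set $X([0,1])$ avoids $\gamma(p)$ $\Prob^x$-a.s. The symmetric difference of $D_p$ and $D_{p'}$ lies on the arc of $\gamma$ between the parameters $p$ and $p'$, and this arc shrinks to $\gamma(p)$ as $p'\to p$. Hence the indicator of $\{X([0,1])\subset D_{p'}\}$ converges a.s.\ to that of $\{X([0,1])\subset D_p\}$. Therefore $Q_1^{D_{p'}}(x,\cdot)\to Q_1^{D_p}(x,\cdot)$ in total variation. The kernels are uniformly bounded, so they converge in $L^2(\Oo\times\Oo)$. The spectral radius is norm continuous on compact operators \cite[Section IV.3]{Kat}. Thus $p\mapsto\spr(D_p)$ is continuous, and $\spr(D_p)=1$ for some $p$.

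The compact operator $Q_1^{D_p}$ has an eigenvalue of modulus one. Paths are continuous, so the restriction of a corresponding eigenfunction to some component $D$ of $D_p$ is an eigenfunction of $Q_1^D$. Hence $\spr(D)=1$. Finally, $\partial D$ is disjoint from $D_p\supseteq U$.
\end{proof}

\begin{lemma}\label{lem:sub}
If a critical domain $D$ is contained in $U_T=\{x\in\Oo:v_T(x)>g(x)\}$, then $m_D(f)+\nu_D(v_T)\ge0$.
\end{lemma}

\begin{proof}
Let $D'$ be open with compact closure in $D$. By continuity, $v_{T-1/k}>g$ on $D'$ for some integer $k$. So $\tau_T\ge\frac1k\wedge\theta_{D'}$. The martingale property and the monotonicity of $v_T$ in $T$ give, for $x\in D'$,
\begin{equation}\label{eq:sub}
v_T(x)\le\E^x\Big\{\int_0^\tau e^{-\alpha_s}f(X_s)ds+e^{-\alpha_\tau}v_T(X_\tau)\Big\}
\end{equation}
with $\tau=\frac1k\wedge\theta_{D'}$. Iterating $k$ times by the Markov property, we obtain \eqref{eq:sub} with $\tau=1\wedge\theta_{D'}$. Letting $D'$ increase to $D$, we obtain it with $\tau=1\wedge\theta_D$ for all $x\in D$. Integrate against $m_D$ and use \eqref{eq:onestep}.
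\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:domains}]
For a critical domain $D$, iteration of \eqref{eq:onestep} gives
\[
\int J(x,n\wedge\theta_D)\,m_D(dx)=m_D(g)+n\,G(D).
\]
If $G(D)>0$, then $w$ is unbounded on $\bar D$, and $w\equiv\infty$ by Lemma \ref{lem:harnack}.

Assume now \eqref{eq:test}, and let $D^*$ be a critical domain. By Lemma \ref{lem:harnack} it suffices to show that $w=g$ at some point of $\bar D^*$. Suppose that there is no such point. The continuous values for the domain $\Oo_n$, horizon $n$ and fee $1/n$ increase to $w$. By compactness there are $\Oo$, $T_0$ and $\lambda>0$ such that $\bar D^*\subset U_{T_0}$. Here and below $v_T$ and $U_T$ are computed for the running reward $f-\lambda$.

The sets $U_T$ increase with $T$, with $\spr(U_0)=0$ and $\spr(U_{T_0})\ge1$. Bisection provides arbitrarily close times $T_1<T_2\le T_0$ such that $\spr(U_{T_1})<1\le\spr(U_{T_2})$. By uniform continuity we may choose them so that
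\[
\sup_{\bar\Oo}|r|\cdot\sup_{\bar\Oo}\,(v_{T_2}-v_{T_1})<\lambda .
\]
Lemma \ref{lem:peano} gives a critical domain $D\subseteq U_{T_2}$ with $v_{T_1}=g$ on $\partial D$. By Lemma \ref{lem:sub} and $\nu_D(1)=-m_D(r)$,
\[
0\le m_D(f)-\lambda+\nu_D(v_{T_2})=G(D)-\lambda+\nu_D(v_{T_2}-v_{T_1})<G(D).
\]
This contradicts \eqref{eq:test}.
\end{proof}

\begin{remark}
When the assumptions of both Theorems \ref{thm:finite} and \ref{thm:domains} hold, applying them to $f-\lambda$ shows that $\Lambda=\sup_DG(D)$. If this number is negative, $\tau^*$ is optimal at every point by Lemma \ref{lem:optimal}.
\end{remark}

\section{Continuity of the value function}\label{sec:cont}

We return to (A1)--(A2). On a non-compact space a measure may be sustained by mass which arrives from infinity, and such measures must be excluded. Call $m$ \emph{anchored} if, for some compact set $K'$,
\[
\lim_{t\to\infty}\E^m\big\{e^{-\alpha_t};\ X_s\notin K'\text{ for all }s\le t\big\}=0 .
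\]
Define
\begin{equation}\label{eq:barLambda}
\bar\Lambda=\sup\{G(m):\ m\text{ is an anchored self-sustaining probability measure}\}.
\end{equation}
If $E$ is compact, all measures are anchored. Lemma \ref{lem:markov} then shows that $\bar\Lambda$ is the supremum of $m(f+\kappa g)$ over all balanced pairs.

\begin{proof}[Proof of Theorem \ref{thm:cont} ii)]
Suppose that $w$ is locally bounded, and let $m$ be anchored and self-sustaining. Let $\theta$ be the entrance time to the corresponding set $K'$, and let $C\ge\|g\|$ bound $w$ on $K'$. Lemma \ref{lem:horizon} and \eqref{eq:disc} give
\[
w_T(x)\le\E^x\Big\{\int_0^{\tau_T\wedge\theta}e^{-\alpha_s}f(X_s)ds+Ce^{-\alpha_{\tau_T\wedge\theta}}\Big\}\le C+(\|f\|+C\|r\|)\,\ell(x,T\wedge\theta).
\]
Since $m$ is anchored, $m(w_T)=o(T)$. By Lemma \ref{lem:linear}, $G(m)\le0$.
\end{proof}

\subsection{Return condition}

Assume (C). Put $\sigma_0=0$ and $\sigma_{j+1}=\inf\{t\ge\sigma_j+1:X_t\in K\}$. Given a stopping time $\tau$, the sums below run over those $j$ for which $\sigma_j$ is finite and $\sigma_j\le\tau$. For $j\ge1$ we have $e^{-\alpha_{\sigma_j}}\le e^{\|r\|}\int_{\sigma_j-1}^{\sigma_j}e^{-\alpha_t}dt$, and these intervals do not overlap. Hence
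\begin{equation}\label{eq:count}
\E^x\Big\{\sum_je^{-\alpha_{\sigma_j}}\Big\}\le1+e^{\|r\|}\ell(x,\tau).
\end{equation}
The discounted time spent in cycles after they reach the age $S$ is
\[
Y_S(\tau)=\sum_j\int_{(\sigma_j+S)\wedge\sigma_{j+1}}^{\sigma_{j+1}}e^{-\alpha_t}dt .
\]
For a compact set $L\supseteq K$, the strong Markov property and \eqref{eq:count} yield
\begin{equation}\label{eq:old}
\E^x\{Y_S(\tau)\}\le\ve_L(S)\big(1+e^{\|r\|}\ell(x,\tau)\big),\qquad x\in L .
\end{equation}

\begin{lemma}\label{lem:compact}
If (C) holds and $w$ is not locally bounded, then $\bar\Lambda\ge0$.
\end{lemma}

\begin{proof}
There are a compact set $L\supseteq K$, points $x_k\in L$ and bounded stopping times $\tau^k$ with $J(x_k,\tau^k)\to\infty$. By \eqref{eq:disc}, $\ell_k:=\ell(x_k,\tau^k)\to\infty$. Let $M_k,N_k$ be the occupation and stopping measures of $(\delta_{x_k},\tau^k)$. Split each cycle at the age $S$. For any compact set $L'$, \eqref{eq:count} and \eqref{eq:old} give
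\[
M_k(E\setminus L')\le\big(1+e^{\|r\|}\ell_k\big)\Big(\ve_L(S)+\sup_{y\in L}\int_0^SQ_t(y,E\setminus L')dt\Big).
\]
By (A1) the family $\{P_t(y,\cdot):t\le S,\ y\in L\}$ is tight. Choosing first $S$ and then $L'$, we see that the probability measures $M_k/\ell_k$ are tight.

Along a subsequence, $M_k/\ell_k\to m$ weakly and $N_k/\ell_k\to\nu$ vaguely. By \eqref{eq:dynkin}, $m$ is self-sustaining with outflow $\nu$. Moreover,
\[
N_k(1)/\ell_k=\big(1-M_k(r)\big)/\ell_k\to-m(r)=\nu(1),
\]
so the second convergence is weak as well. Hence $G(m)=\lim_kJ(x_k,\tau^k)/\ell_k\ge0$.

It remains to show that $m$ is anchored. Take a continuous $\zeta:E\to[0,1]$ which vanishes on $K$ and equals $1$ outside a compact set $K'$. Put
\[
F_S(y)=\E^y\Big\{e^{-\alpha_S}\inf_{t\le S}\zeta(X_t)\Big\}.
\]
The functional under the expectation is bounded and is continuous at every path without a jump at $S$. So $F_S$ is bounded and continuous. If $t\in[\sigma_j,\sigma_{j+1})$ and the process avoids $K$ during $[t,t+S]$, then $t+S\in[\sigma_j+S,\sigma_{j+1})$. The Markov property therefore gives $M_k(F_S)\le\E^{x_k}\{Y_S(\tau^k)\}$. By \eqref{eq:old},
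\[
\E^m\big\{e^{-\alpha_S};\ X_t\notin K'\text{ for all }t\le S\big\}\le m(F_S)\le e^{\|r\|}\ve_L(S)\to0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont} i)]
Choose $\ve>0$ with $\bar\Lambda+\ve<0$. Lemma \ref{lem:compact}, applied to $f+\ve$, shows that $w^{-\ve}$ is locally bounded. By Lemma \ref{lem:optimal}, $\tau^*$ is optimal and $\ell(\cdot,\tau^*)$ is locally bounded. Fix a compact set $L\supseteq K$ and a bound $C$ for $\ell(\cdot,\tau^*)$ on $L$. For $x\in L$ put
\[
b_t=\E^x\big\{e^{-\alpha_t};\ t<\tau^*\big\},\qquad\Delta_t=\E^x\Big\{\int_{t\wedge\tau^*}^{\tau^*}e^{-\alpha_s}ds\Big\}.
\]
By \eqref{eq:disc},
\[
w(x)-w_t(x)\le J(x,\tau^*)-J(x,\tau^*\wedge t)\le2\|g\|b_t+(\|f\|+\|r\|\,\|g\|)\Delta_t .
\]
Let $\sigma'$ be the first of the times $\sigma_j$ which exceeds $t$. The strong Markov property at $\sigma'$ and \eqref{eq:disc} give
\begin{align*}
\Delta_t&\le\E^x\Big\{\int_t^{\sigma'}e^{-\alpha_s}ds+C\,1_{\{\sigma'<\infty\}}e^{-\alpha_{\sigma'}};\ t<\tau^*\Big\}\\
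&\le Cb_t+(1+C\|r\|)\Big(Se^{S\|r\|}b_t+\E^x\{Y_S(\tau^*)\}\Big).
\end{align*}
Since $\int_0^\infty b_t\,dt\le C$, for each $T$ there is $t\le T$ with $b_t\le C/T$. Using this $t$, the inequality $w_T\ge w_t$ and \eqref{eq:old}, we arrive at
\[
\sup_L\,(w-w_T)\le\frac{C'(S)}T+C''\ve_L(S),
\]
where $C'(S)$ does not depend on $T$, and $C''$ depends on neither $T$ nor $S$. Let $T\to\infty$ and then $S\to\infty$. The convergence is uniform on $L$, so $w$ is continuous.
\end{proof}

\begin{remark}
Suppose that $\A V-rV\le-\delta V+c1_K$, in the sense of the extended generator, for some $\delta>0$ and a continuous $V\ge1$. Then $\E^x\{e^{-\alpha_t};\ t<\sigma_K\}\le e^{-\delta t}(V(x)+c')$, and (C) holds. For the Ornstein-Uhlenbeck process $dX_t=-X_tdt+dW_t$ and any bounded $r$, one can take $V(x)=1+|x|^{2p}$ with a large $p$.
\end{remark}

\subsection{Non-negative discount rates}\label{subsec:nonneg}

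The following lemma identifies $\bar\Lambda$ in the setting of \cite{PS14}.

\begin{lemma}
Let $r\ge0$ and let $\mu$ be an invariant probability measure. Suppose that $\|P_t(x,\cdot)-\mu\|_{TV}\le k(x)h(t)$, with $k$ locally bounded and $h$ integrable. Then (C) holds. Moreover, $\bar\Lambda=\mu(f)$ if $\mu(r)=0$, and $\bar\Lambda=-\infty$ if $\mu(r)>0$.
\end{lemma}

\begin{proof}
Take a continuous $\chi\ge0$ with compact support $K$ and $c=\mu(\chi)>0$. The functions $q_T=\int_0^T(c-P_t\chi)dt$ converge to some $q$ uniformly on compact sets. For $T\ge1$ the strong Markov property gives
\[
q_T(x)-q_1(x)=c\,\E^x\{\sigma_K\wedge T-1\}+\E^x\big\{q_{T-\sigma_K}(X_{\sigma_K});\ \sigma_K\le T\big\}.
\]
So $\E^x\sigma_K$ is locally bounded. Subtracting this identity from its limit as $T\to\infty$, we get
\[
c\,\E^x\{(\sigma_K-T)^+\}=(q-q_T)(x)-\E^x\big\{(q-q_{(T-\sigma_K)^+})(X_{\sigma_K})\big\}.
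\]
Split the last expectation according to whether $\sigma_K\le T/2$. This shows that the right-hand side tends to $0$ uniformly on compact sets, which implies (C).

A self-sustaining probability measure satisfies $m\le mQ_t\le mP_t$, and equality of masses forces equality throughout. Thus $m=\mu$, the outflow is zero and $\mu(r)=0$. Conversely, if $\mu(r)=0$, then $\mu Q_t=\mu$, and $\mu$ is anchored because $\sigma_K<\infty$ a.s.
\end{proof}

The two regimes of \cite[Section 5]{PS14} thus correspond to there being no self-sustaining probability measure, or exactly one.

\section{Examples}\label{sec:examples}

\textbf{Example 1 (An explicit threshold).} Let $X$ be a Brownian motion in $\R^d$, $d\ge2$. Take $r\equiv-\beta<0$, $g\equiv0$ and $f(x)=F(|x|)$, where $F$ is bounded, continuous and strictly decreasing. Then $\rho=\beta$. The centred ball $D$ of radius $R=j_{d/2-1}/\sqrt{2\beta}$ is critical, where $j_{d/2-1}$ is the first positive zero of the Bessel function of order $d/2-1$. Let $\phi$ be its principal eigenfunction. We claim that $\Lambda$ equals
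\[
\lambda_0:=G(D)=\frac{\int_Df\phi\,dx}{\int_D\phi\,dx}.
\]
By Theorem \ref{thm:domains}, $w^\lambda\equiv\infty$ for $\lambda<\lambda_0$. In the radial variable put
\[
I(s)=\int_0^st^{d-1}\phi(t)\big(F(t)-\lambda_0\big)dt,\qquad u(s)=\phi(s)\int_s^R\frac{2I(t)}{t^{d-1}\phi(t)^2}dt\quad\text{for }s<R,
\]
and $u(s)=0$ for $s\ge R$. The function $I$ is positive on $(0,R)$, and $I(s)=O((R-s)^2)$ near $R$. Hence $u$ is positive in $D$ and has a Lipschitz gradient on $\R^d$. It solves $\frac12\Delta u+\beta u+f-\lambda_0=0$ in $D$, while $f<\lambda_0$ outside $D$. It\^o's formula gives $w^{\lambda_0}\le u$, which proves the claim.

The difference $y=u-w^{\lambda_0}\ge0$ is continuous and vanishes outside $D$. The supermartingale property gives $y\le Q_1^Dy$, and integration against $m_D$ forces equality. So $y$ is a multiple of $\phi$. Since $y\le u=o(\phi)$ at $\partial D$, we have $y=0$. At the threshold, therefore, $w^{\lambda_0}=u$ and $\tau^*=\theta_D$. However, for $x\in D$,
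\[
J^{\lambda_0}(x,\tau^*\wedge T)=u(x)-Q_T^Du(x)\ \longrightarrow\ u(x)-\phi(x)\frac{\int_Du\phi\,dx}{\int_D\phi^2dx}<w^{\lambda_0}(x).
\]
Thus the optimality statement in Theorem \ref{thm:finite} does not extend to $\Lambda=0$.

\medskip\noindent
\textbf{Example 2 (Dimension one).} Let $X$ be a Brownian motion on $\R$, with $r\equiv-\frac12$, $f\equiv0$ and $g(x)=\cos3x$. The critical domains are the intervals of length $\pi$. Their exit flux gives equal weights to the two ends, and $g(x)+g(x+\pi)=0$. So $G(D)=0$ for all of them. On the other hand, the probability measure
\[
m(dx)=\tfrac13\cos\big(|x|-\tfrac\pi6\big)1_{\{|x|\le2\pi/3\}}dx
\]
satisfies \eqref{eq:outflow} with $\nu=\frac16(\delta_{-2\pi/3}+\delta_0+\delta_{2\pi/3})$. Its gain is $\frac12$. By Lemmas \ref{lem:linear} and \ref{lem:harnack}, $w^\lambda\equiv\infty$ for $\lambda<\frac12$. Theorem \ref{thm:finite} and \eqref{eq:upper} give $\Lambda=\frac12$. Hence Theorem \ref{thm:domains} is false for $d=1$.

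\medskip\noindent
\textbf{Example 3 (Two different thresholds).} On $E=[0,1]$ let $X_t=\min(1,xe^t)$ until an independent exponential time with mean one, and $X_t=1$ afterwards. This process is weakly Feller and uniformly ergodic, with $\mu=\psi=\delta_1$. Take $r\equiv-2$, $g\equiv0$ and $f(x)=x(1-x)$, so that $\rho=2$. For $\lambda<0$ the value is infinite. For $\lambda\ge0$ nothing is gained by continuing at $0$ or at $1$, so $w^\lambda(0)=w^\lambda(1)=0$. Before the jump the motion is deterministic, and the substitution $z=xe^t$ gives
\[
w^\lambda(x)=\frac1x\max_{x\le y\le1}\int_x^y\big(f(z)-\lambda\big)dz,\qquad0<x\le1 .
\]
This function is bounded if and only if $\lambda\ge\max_yy^{-1}\int_0^yf(z)dz=3/16$. Therefore $\Lambda=0$ and $\bar\Lambda=3/16$. For every fee in $[0,3/16)$ the value function is finite at each point of the compact space $E$, but it is unbounded.

\medskip\noindent
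\textbf{Example 4 (Gaussian interest rates).} Let $dX_t=-kX_tdt+\sigma dW_t$ in $\R^d$, $d\ge2$, with constants $k,\sigma>0$, and let $r(x)=r_0+c\cdot x$. This is a multi-factor Vasicek model. The operator $-\A+r$ is self-adjoint in $L^2$ of the invariant law. Its ground state is $e^{-c\cdot x/k}$, and the corresponding eigenvalue is the long-term yield
\[
y_\infty=r_0-\frac{\sigma^2|c|^2}{2k^2}.
\]
The Dirichlet eigenvalues of centred balls decrease continuously from $+\infty$ to $y_\infty$ as the radius grows. If $y_\infty<0$, a critical domain exists, and Theorem \ref{thm:domains} decides the finiteness of the value for all continuous $f$ and $g$. This can happen although the mean interest rate $r_0$ is positive.

\end{document}
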